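# A Short Proof of the Polyhedrality of the M-Closure for Polytopes in the Unit Cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dunkel and Schulz strengthened Gomory-Chvátal cuts for 0/1-programs and proved that the resulting closure of a rational polytope in the unit cube is again a polytope. We give a short proof of their theorem. A single application of Gordan's theorem of the alternative expresses the closure as an explicit finite intersection of polyhedra. The argument applies to all polytopes in the unit cube, rational or not. It also yields short proofs of their results on faces and on facet-defining cuts.

## 1. Introduction

An elementary closure is usually defined by infinitely many cutting planes, so one of the first questions about it is whether it is a polyhedron. For the cuts of Gomory (1958) and Chvátal (1973), applied to a rational polyhedron, Schrijver (1980) showed that it is. A Gomory-Chvátal cut is obtained by pushing a supporting hyperplane inward until it meets an integer point. If all variables are binary, one may push on until the hyperplane meets a 0/1-point. Dunkel and Schulz (2012) called the resulting inequalities M-cuts, and their intersection the M-closure $M(P)$. Their main theorem states that $M(P)$ is a polytope for every rational polytope $P\subseteq[0,1]^n$.

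Their proof works in the space of coefficients. It groups the cuts by which 0/1-points lie below, on, and above the hyperplane. These conditions include strict inequalities, so a slack parameter and a scaling argument are used to represent each group by an auxiliary polyhedron. A limiting argument shows that the extreme rays of this polyhedron give valid inequalities, and degenerate groups are treated separately. Finally, every cut is decomposed into vertices and rays. Dash, Günlük, and Lee (2021) modified this argument to cover any finite set of integer points in place of $\{0,1\}^n$. Their later theorem for the integer points of a rational polyhedron (Dash, Günlük, and Lee 2022) relies on the finite case. We know of no other route to the theorem.

In this paper, we keep Dunkel and Schulz's idea of partitioning the 0/1-points, but we do not describe the set of cuts. Instead, we fix a point and ask whether some cut removes it. For a given partition, this asks whether a finite homogeneous system of strict inequalities is solvable, which is the question that Gordan's theorem answers. For a non-empty polytope $P\subseteq[0,1]^n$ with vertex set $W$, the answer reads

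$$M(P)=\bigcap_{\substack{G\subseteq\{0,1\}^n\\ P\,\cap\,\operatorname{conv}(G)=\emptyset}}\Big(\operatorname{conv}\big(\{0,1\}^n\setminus G\big)+\operatorname{cone}(W-G)\Big),$$

and polyhedrality is evident. The proof needs no auxiliary polyhedra, slack parameter, limiting argument, or separate treatment of degenerate partitions. It does not use the rationality of $P$.

We proceed as follows. Section 2 fixes the notation, and Section 2.1 contains the entire proof. The rest of the paper draws consequences: for faces in Section 2.2, for facets in Section 2.3, and for related closures in Section 3. Section 4 comments on the scope of the argument.

## 2. The M-Closure of a Polytope

Let $V:=\{0,1\}^n$, and let $P\subseteq[0,1]^n$ be a non-empty polytope. For $a\in\mathbb R^n$, put

$$a_P:=\max\{ax\mid x\in P\},\qquad KV(a,a_P):=\max\{av\mid v\in V,\ av\le a_P\}.$$

The second maximum exists because $ax$ attains its minimum over the cube at a point of $V$. For rational $a$, the inequality $ax\le KV(a,a_P)$ is an *M-cut* for $P$. The *M-closure* of $P$ is

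$$M(P):=\{x\in\mathbb R^n\mid ax\le KV(a,a_P)\text{ for all }a\in\mathbb Z^n\}.$$

By scaling, every M-cut is valid for $M(P)$. We set $M(\emptyset):=\emptyset$.

We write $(ax=a_0)$ for $\{x\in\mathbb R^n\mid ax=a_0\}$ and $X\pm Y$ for $\{x\pm y\mid x\in X,\ y\in Y\}$. As usual, $\operatorname{conv}(\emptyset)=\emptyset$ and $\operatorname{cone}(\emptyset)=\{0\}$. The proof uses two textbook facts about finite sets $X,Y\subseteq\mathbb R^n$ (see Schrijver 1986, Chapter 7).

* **Gordan's theorem.** Some $a\in\mathbb R^n$ satisfies $ax<0$ for all $x\in X$ if and only if $0\notin\operatorname{conv}(X)$. The solutions $a$ form an open cone, so if there is one, there is an integral one.
* **The Minkowski-Weyl theorem.** The set $\operatorname{conv}(X)+\operatorname{cone}(Y)$ is a polyhedron. It is rational if $X$ and $Y$ are.

### 2.1 Polyhedrality

The following theorem contains Theorem 2.1 of Dunkel and Schulz (2012), whose case $P=\emptyset$ is trivial.

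**Theorem 2.1** *Let $P=\operatorname{conv}(W)$, where $W\subseteq[0,1]^n$ is finite and non-empty. For $G\subseteq V$, let*

$$R_G:=\operatorname{conv}(V\setminus G)+\operatorname{cone}(W-G).$$

*Then*

$$M(P)=\bigcap\big\{R_G \;\big|\; G\subseteq V,\ P\cap\operatorname{conv}(G)=\emptyset\big\}. \tag{1}$$

*In particular, $M(P)$ is a polytope, and it is rational if $P$ is.*

**Proof.** Fix $z\in\mathbb R^n$. The M-cut with normal vector $a$ removes $z$ if and only if every $v\in V$ satisfies $av>a_P$ or $av<az$. Equivalently, there is a set $G\subseteq V$ such that the first inequality holds on $G$ and the second on $V\setminus G$. This says that $a$ is negative on the finite set

$$X_G:=(W-G)\ \cup\ \{v-z\mid v\in V\setminus G\}.$$

By Gordan's theorem, therefore, $z\in M(P)$ if and only if $0\in\operatorname{conv}(X_G)$ for every $G\subseteq V$.

Now $0\in\operatorname{conv}(X_G)$ means that

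$$\sum_{v\in V\setminus G}\lambda_v\,(v-z)+\sum_{d\in W-G}\mu_d\,d=0$$

has a non-zero solution $(\lambda,\mu)\ge0$. Such a solution with $\lambda=0$ exists if and only if $0\in\operatorname{conv}(W-G)=P-\operatorname{conv}(G)$, that is, if and only if $P$ meets $\operatorname{conv}(G)$. A solution with $\lambda\ne0$ can be scaled so that $\sum_v\lambda_v=1$, and so one exists if and only if $z\in R_G$. This proves (1).

By the Minkowski-Weyl theorem, (1) is a finite intersection of polyhedra, which are rational if $W$ is. It is bounded because one of them is $R_\emptyset=[0,1]^n$. □

### 2.2 Structural Properties

From now on, $W$ and $R_G$ are as in Theorem 2.1. Dunkel and Schulz (2012, Lemma 2.2) showed that the M-closure commutes with passing to a face. They did so by tilting each cut for the face into a cut for $P$. With (1), it suffices to see which generators of a set $R_G$ lie on a hyperplane.

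**Corollary 2.1** *If $F$ is a face of a polytope $P\subseteq[0,1]^n$, then $M(F)=M(P)\cap F$.*

**Proof.** We may assume $F\ne\emptyset$. Since $a_F\le a_P$ for all $a$, we have $M(F)\subseteq M(P)$. Also $M(F)\subseteq F$, because Gordan's theorem gives, for each $z\notin F$, an integral $a$ with $az>a_F$.

For the converse, write $F=P\cap H$ with $H=(cx=c_P)$, so that $F=\operatorname{conv}(W\cap H)$. Let $z\in M(P)\cap F$, and let $G\subseteq V$ satisfy $F\cap\operatorname{conv}(G)=\emptyset$. Define

$$G':=(G\cap H)\cup\{v\in V\mid cv>c_P\}.$$

Then $P\cap\operatorname{conv}(G')=F\cap\operatorname{conv}(G\cap H)=\emptyset$, so $z\in R_{G'}$. We have $cv\le c_P$ for $v\in V\setminus G'$, and $cw\le c_P\le cg$ for $w\in W$ and $g\in G'$. As $cz=c_P$, a representation of $z$ in $R_{G'}$ uses only points $v$ and differences $w-g$ with $v,w,g\in H$. The sets $G$ and $G'$ agree on $H$, so

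$$z\in\operatorname{conv}(V\setminus G)+\operatorname{cone}\big((W\cap H)-G\big).$$

Applying (1) to $F$ gives $z\in M(F)$. □

### 2.3 Facet Characterization

Theorem 2.2 of Dunkel and Schulz (2012) can be read off from a single member of the intersection (1).

**Corollary 2.2** *Let $ax\le a_0$ be an M-cut for a non-empty polytope $P\subseteq[0,1]^n$. Then*

$$M(P)\cap(ax=a_0)\subseteq\operatorname{conv}\big(V\cap(ax=a_0)\big).$$

*In particular, if $M(P)$ has dimension $k>0$ and the cut defines a facet, then it is tight at $k$ affinely independent 0/1-points.*

**Proof.** Let $G:=\{v\in V\mid av>a_P\}$. Its convex hull misses $P$, so $M(P)\subseteq R_G$. We have $av\le a_0$ for $v\in V\setminus G$ and $ad<0$ for $d\in W-G$. Hence every point of $R_G\cap(ax=a_0)$ is a convex combination of points of $V\cap(ax=a_0)$. The last claim follows because a facet has dimension $k-1$. □

In their introduction, Dunkel and Schulz paraphrase their theorems in two stronger forms: that finitely many *M-cuts* describe $M(P)$, and that *every* facet hyperplane of a full-dimensional $M(P)$ is spanned by 0/1-points. We now show that neither form holds in general, so Theorem 2.1 and Corollary 2.2 cannot be strengthened in these ways. We need a property that all facets do have.

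**Lemma 2.1** *Let $P\subseteq[0,1]^n$ be a polytope such that $M(P)$ is full-dimensional. If $ax\le a_0$ defines a facet of $M(P)$, then no $v\in V$ satisfies $a_0<av<a_P$.*

**Proof.** Every finite linear description of $M(P)$ contains a positive multiple of $ax\le a_0$. By (1), the inequality is therefore valid for some $R_G\supseteq M(P)$. Thus $av\le a_0$ for $v\in V\setminus G$. Moreover, $ad\le0$ for $d\in W-G$, which means that $av\ge a_P$ for $v\in G$. □

To our recollection, Dash, Günlük, and Lee (2021) already exhibit a facet that is only a limit of M-cuts, using the normal vector $(2,1,1,1)$ in dimension four. The next example adds a parameter to that idea.

**Example 2.1** Let $n=4$, fix a real number $s\ge1$, and let $P:=\operatorname{conv}(L\cup\{p\})$, where

$$L:=\{0,\ e_1,\ e_2,\ e_3,\ e_4,\ e_2+e_3,\ e_2+e_4,\ e_3+e_4\},\qquad p:=\Big(\frac{s}{s+1},1,1,0\Big).$$

Since $L\subseteq M(P)$, the closure is full-dimensional. For $r\ge1$, let $a^r:=(r+1,1,1,r)$. Then

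$$\max_{v\in L}a^rv=r+1,\qquad \min_{v\in V\setminus L}a^rv=a^r(e_1+e_2)=r+2,\qquad a^rp=r+2+\frac{s-r}{s+1}. \tag{2}$$

We claim that $a^sx\le s+1$ defines a facet of $M(P)$.

By (2), $a^rx\le r+1$ is an M-cut for every rational $r>s$. Letting $r\downarrow s$ shows that $a^sx\le s+1$ is valid for $M(P)$. It is tight on $T:=\{e_1,\ e_2+e_4,\ e_3+e_4\}\subseteq M(P)$. By linear programming duality, it is a non-negative combination of facet-defining inequalities that are tight on $T$. Each of these has the form

$$(\beta+\gamma)x_1+\beta x_2+\beta x_3+\gamma x_4\le\beta+\gamma,$$

and validity at $e_4$ and $e_2+e_3$ gives $0\le\beta\le\gamma$. The pairs $(\beta,\gamma)$ are non-zero and combine to $(1,s)$, so one of them has $\gamma\le s\beta$, and hence $\beta>0$. Thus $a^rx\le r+1$ defines a facet for $r=\gamma/\beta\in[1,s]$. If $r<s$, then (2) gives $r+1<a^r(e_1+e_2)<a^rp$, contrary to Lemma 2.1. Hence $r=s$, as claimed.

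By (2), $KV(a^s,a^s_P)=s+2$. So this facet is not defined by an M-cut, and no finite set of M-cuts describes $M(P)$. For $s=2$, the polytope $P$ is rational, and the only 0/1-points on the facet hyperplane $3x_1+x_2+x_3+2x_4=3$ are the three points of $T$.

## 3. Comparison with Other Elementary Closures

The knapsack closure of Fischetti and Lodi (2010) is the intersection $K(P)$ of the sets $\operatorname{conv}\{v\in V\mid av\le a_P\}$ over all $a\in\mathbb Z^n$. Let $P\subseteq[0,1]^n$ be a non-empty polytope. By Gordan's theorem applied to $W-G$, a set $G\subseteq V$ satisfies $P\cap\operatorname{conv}(G)=\emptyset$ if and only if $G\subseteq\{v\in V\mid av>a_P\}$ for some integral $a$. Hence

$$K(P)=\bigcap\big\{\operatorname{conv}(V\setminus G)\;\big|\;G\subseteq V,\ P\cap\operatorname{conv}(G)=\emptyset\big\}.$$

This differs from (1) only in the absence of the cones.

Example 2.1 separates the M-closure from the Gomory-Chvátal closure $P'$ in two ways. For rational $s$, finitely many Gomory-Chvátal cuts describe $P'$ (Schrijver 1980), and each is implied by an M-cut. Since no finite set of M-cuts describes $M(P)$, we get $M(P)\ne P'$. The two closures thus differ for a polytope in dimension four with full-dimensional integer hull, contrary to Corollary 3.1 of Dunkel and Schulz (2012). For irrational $s$, the facet with normal vector $a^s$ shows that $M(P)$ is not rational. In contrast, $P'$ is rational for every polytope $P$ (Dunkel and Schulz 2013; Dadush, Dey, and Vielma 2014).

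## 4. Concluding Remarks

The proof of Theorem 2.1 uses nothing about $V$ except that it is finite. It remains valid for any non-empty finite set $V\subseteq\mathbb Z^n$ and any non-empty polytope $P\subseteq\mathbb R^n$, with the convention $\max\emptyset=-\infty$ and with $R_\emptyset=\operatorname{conv}(V)$. It therefore also gives the theorem of Dash, Günlük, and Lee (2021) on finite sets in the case of bounded $P$. We have not treated their results for unbounded polyhedra or infinite sets. For infinite $V$, there are infinitely many sets $G$, and a further finiteness argument would be required.
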